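# A Short Proof of the Optimal Strategies for a Switched Linear System with Unreliable Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the finite-horizon networked control problem of Asghari, Ouyang and Nayyar. A global plant and a local plant have linear dynamics and a quadratic cost that switch with finite, independent and identically distributed modes. A local controller reports to a global controller over a link with independent packet drops and acknowledgments. The initial states and noises are independent and square integrable, but need not be Gaussian. We give a short proof of the known formulas for the optimal strategies and the value function. The idea is to treat a prediction of the next local state as an extra action of the global controller. Each stage is then solved by completing the square once for each controller. The proof needs no decomposition of the local controller's strategy, and it establishes optimality without a dynamic program on beliefs.

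## I. Introduction

When the controllers of a linear system hold different information, linear strategies can fail to be optimal, even for a quadratic cost and Gaussian noise [1]. Partial nestedness [2] rules this out, but links that lose packets generally destroy that property. Ouyang, Asghari and Nayyar nevertheless solved a family of problems with local and remote controllers and lossy uplinks [3], [4]. In [5], they added a global mode known to both controllers and a local mode observed directly only by the local controller. They showed that the optimal actions are linear in the states and a common estimate, with mode-dependent gains.

The proof in [5] follows the common information approach [6]. It derives a recursion for the common belief and a verification theorem for a dynamic program on beliefs. It then splits the local action into one conditional mean for each local mode and a centered remainder. Finally, it computes the mean and covariance of the next belief and solves a vector problem and a functional problem, treating the two channel outcomes separately.

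Other methods are available for related models. Liang and Xu [7] and Qi, Xie and Zhang [8] use the maximum principle, the latter with multiplicative noise. The work closest to ours is the elementary proof of the result of [4] by Afshari and Mahajan [9]. They replace dynamic programming with the completion of squares used in centralized control [10, Ch. 8]. They split the states and actions into common estimates and errors, derive the dynamics of both parts, separate the cost by orthogonality, and complete squares in each part. Their model has several local controllers but no modes. According to [5, Remark 1], this splitting of the action does not solve the switched problem. We know of no proof of the switched result other than the original.

In this paper, we prove Theorems 3 and 4 of [5] without splitting the local action of a general strategy. The obstacle is that the future cost involves the error $X^1_{t+1}-\mathbb E[X^1_{t+1}\mid H^0_t]$ in predicting the local state from the common information. This error depends on the whole local control law, and not only on the action taken. But a conditional mean is the best mean-square prediction. We may therefore replace it with a free variable that the global controller chooses along with its action. The cost becomes an ordinary quadratic form, and the local action can be minimized pointwise. One lemma on the channel and one inequality for a single stage then give both theorems.

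As in [9], [10], we sum completed squares over time, and our channel lemma is a variant of the estimator lemmas in [5], [9]. Writing a variance as a minimum is classical, and making such an auxiliary minimizer a decision variable is familiar from risk optimization [11]. Our contribution is to use this device in place of the strategy decomposition.

### A. Notation

We mostly follow [5]. Random variables are written in upper case and their values in lower case. Superscripts $0$ and $1$ mark global and local blocks of vectors and matrices, and $\operatorname{vec}$ stacks column vectors. The two block rows of $G$ are $[G]_{0\bullet}$ and $[G]_{1\bullet}$. For a symmetric positive semi-definite (PSD) matrix $N$, we write $|x|_N^2=x^\top Nx$. A distribution $\theta$ has mean $\mu(\theta)$ and covariance $\operatorname{cov}(\theta)$, and $\delta_x$ is the point mass at $x$. Equalities between random variables hold almost surely.

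### B. Organization

Section II states the problem. Section III describes the common information and recalls the dynamic program of [5]. Section IV introduces the auxiliary action, Section V gives the two theorems, and Section VI concludes. All proofs are in the Appendices.

## II. System Model and Problem Formulation

For $n=0,1$, plant $n$ has state $X_t^n\in\mathbb R^{d_X^n}$ and mode $M^n_t\in\mathcal M^n=\{1,\dots,\kappa^n\}$. Controller $C^n$ takes the action $U^n_t\in\mathbb R^{d_U^n}$. Write $X_t,U_t,W_t$ for the stacked states, actions and noises, and $M_t=(M_t^0,M_t^1)$. For $t=0,\dots,T$,

$$X_{t+1}=A(M_t)X_t+B(M_t)U_t+W_t, \tag{1}$$

where, for $m=(m^0,m^1)$,

$$A(m)=\begin{bmatrix}A^{00}(m^0)&0\\ A^{10}(m)&A^{11}(m)\end{bmatrix},\qquad B(m)=\begin{bmatrix}B^{00}(m^0)&0\\ B^{10}(m)&B^{11}(m)\end{bmatrix}. \tag{2}$$

The link has state $\Gamma_t\in\{0,1\}$, with $\mathbb P(\Gamma_t=i)=p(i)$. Its output $(Z_t,\tilde Z_t)$ is $(X^1_t,M^1_t)$ if $\Gamma_t=1$, and $(\emptyset,\emptyset)$ otherwise.

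The primitive variables $X_0^n,W_t^n,M_t^n,\Gamma_t$, over all $n$ and $t$, are mutually independent. Each $M^n_t$ has distribution $\pi_{M^n}$. The initial states and noises are square integrable, and the noises have mean zero.

The action $U^n_t$ is a Borel function of $H^n_t$, where

$$H^0_t=\{X^0_{0:t},M^0_{0:t},Z_{0:t},\tilde Z_{0:t},U^0_{0:t-1}\},\qquad H^1_t=H^0_t\cup\{X^1_t,M^1_t\}. \tag{3}$$

We also allow $H^1_t$ to contain any past local states, modes and actions. The proofs are the same in that case. A strategy profile is *admissible* if all states and actions are square integrable. Its cost is

$$J=\mathbb E\sum_{t=0}^Tc_t(X_t,M_t,U_t),\qquad c_t(x,m,u)=|x|^2_{Q_t(m)}+|u|^2_{R_t(m)}, \tag{4}$$

where each $Q_t(m)$ is PSD and each $R_t(m)$ is positive definite. These are the assumptions of [5], and they hold throughout.

**Problem 1.** Minimize $J$ over all admissible strategy profiles.

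## III. Common Information and Dynamic Program

Both controllers know $H^0_t$. Define the common estimate and the common prediction

$$\hat X_t=\mathbb E[X_t\mid H^0_t],\qquad \bar X^1_t=\mathbb E[X^1_t\mid H^0_{t-1}],$$

where $H^0_{-1}$ is empty. Let $\omega^\emptyset=\pi_{M^1}$, and let $\omega^l=\delta_l$ for $l\in\mathcal M^1$.

**Lemma 1.** *Under any admissible profile, for $0\le t\le T$,*

$$\mathbb P(M^1_t=m^1\mid H^0_t,X_t)=\omega^{\tilde Z_t}(m^1), \tag{5}$$

$$X^1_t-\hat X^1_t=(1-\Gamma_t)(X^1_t-\bar X^1_t). \tag{6}$$

The proof is in Appendix A.

We next recall the dynamic program of [5]. It is needed to state Theorem 1, but plays no part in our solution of Problem 1.

Fix $x^0$, $m^0$, $\tilde z\in\mathcal M^1\cup\{\emptyset\}$, and a distribution $\theta$ on $\mathbb R^{d_X^1}$ with finite second moment. Draw $(X^1,M^1)$ from $\theta\otimes\omega^{\tilde z}$, independently of the primitive variables. Given an action $u^0$ and a Borel map $\rho$, called a prescription, put

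$$X=\operatorname{vec}(x^0,X^1),\qquad M=(m^0,M^1),\qquad U=\operatorname{vec}(u^0,\rho(X^1,M^1)),$$

and $X_+=A(M)X+B(M)U+W_t$. The next belief $\Theta_+$ is $\delta_{X^1_+}$ if $\Gamma_{t+1}=1$, and is the distribution of $X^1_+$ otherwise. The dynamic program is $V_{T+1}=0$ and

$$V_t(x^0,m^0,\theta,\tilde z)=\min_{u^0,\rho}\mathbb E\big[c_t(X,M,U)+V_{t+1}(X^0_+,M^0_{t+1},\Theta_+,\tilde Z_{t+1})\big]. \tag{7}$$

Only square-integrable $U$ need be considered, since any other choice has infinite expected stage cost.

## IV. Modified Stage Cost Based on an Auxiliary Action

We use two standard identities. The first is the orthogonality principle. Let $\mathcal F$ be a $\sigma$-field, let $\xi$ and $S$ be square integrable, and let $N$ be a bounded random PSD matrix. If $S$ and $N$ are $\mathcal F$-measurable and $\hat\xi=\mathbb E[\xi\mid\mathcal F]$, then

$$\mathbb E|S-\xi|_N^2=\mathbb E|\xi-\hat\xi|_N^2+\mathbb E|S-\hat\xi|_N^2. \tag{8}$$

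The second is completion of the square. A PSD quadratic form in $(x,s)$ can be written as

$$|x|_\Omega^2+2s^\top Cx+|s|_N^2=|x|^2_{\Omega-G^\top NG}+|s-Gx|_N^2,\qquad G=-N^\dagger C, \tag{9}$$

where $N^\dagger$ is the pseudo-inverse. Indeed, nonnegativity forces the range of $C$ into that of $N$, so $NG=-C$. Taking $s=Gx$ shows that $\Omega-G^\top NG$ is PSD.

### A. Backward recursion

Let $y\in\mathbb R^{d_X^1}$ stand for a prediction of the next local state, and call $s=\operatorname{vec}(u^0,y)$ the *augmented action* of $C^0$. Start from $\Pi_{T+1}=0$, $\Lambda_{T+1}=0$ and $e_{T+1}=0$. For $t=T,\dots,0$, define the modified stage cost

$$g_t(m,x,s,u^1)=c_t(x,m,u)+|x_+|^2_{\Pi_{t+1}}+|x^1_+-y|^2_{\Lambda_{t+1}},\qquad x_+=A(m)x+B(m)u. \tag{10}$$

Complete the square in the local action:

$$g_t(m,x,s,u^1)=f_t(m,x,s)+\big|u^1-F_t(m)\operatorname{vec}(x,s)\big|^2_{N^1_t(m)}. \tag{11}$$

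Then average over the local mode and complete the square in the augmented action:

$$\sum_{m^1}\omega^{\tilde z}(m^1)f_t(m,x,s)=|x|^2_{P_t(m^0,\tilde z)}+\big|s-G_t(m^0,\tilde z)x\big|^2_{N^0_t(m^0,\tilde z)}. \tag{12}$$

Finally, let $L_t=(G_t^\top N^0_tG_t)^{11}$, which is also a function of $(m^0,\tilde z)$, and set

$$\begin{gathered}\Pi_t=\mathbb E\,P_t(M^0_t,\tilde Z_t),\qquad \Lambda_t=p(0)\,\mathbb E\,L_t(M^0_t,\emptyset),\\ e_t=e_{t+1}+\mathbb E\big[|W_t|^2_{\Pi_{t+1}}+|W^1_t|^2_{\Lambda_{t+1}}\big].\end{gathered} \tag{13}$$

By (9) and backward induction, all these quadratic forms and weight matrices are PSD. The recursion is therefore well defined.

### B. Solution of one stage

**Lemma 2.** *Fix $0\le t\le T$ and a $\sigma$-field $\mathcal F$. Let $X,U$ be a square-integrable state and action, $M$ a random mode pair, and $\tilde Z$ a random element of $\mathcal M^1\cup\{\emptyset\}$. Suppose that*

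1. *$X^0,U^0,M^0,\tilde Z$ are $\mathcal F$-measurable;*
2. *the conditional distribution of $M^1$ given $(\mathcal F,X)$ is $\omega^{\tilde Z}$;*
3. *$W_t$ is independent of $(\mathcal F,X,M,U)$.*

*Put $\hat X=\mathbb E[X\mid\mathcal F]$ and $X_+=A(M)X+B(M)U+W_t$, and evaluate $P_t,L_t,G_t,N^0_t$ at $(M^0,\tilde Z)$. Then*

$$\begin{aligned}&\mathbb E\Big[c_t(X,M,U)+|X_+|^2_{\Pi_{t+1}}+\big|X^1_+-\mathbb E[X^1_+\mid\mathcal F]\big|^2_{\Lambda_{t+1}}\Big]+e_{t+1}\\ &\qquad\ge\ \mathbb E\Big[|X|^2_{P_t}+|X^1-\hat X^1|^2_{L_t}\Big]+e_t,\end{aligned} \tag{14}$$

*with equality if and only if*

$$U^0=[G_t]_{0\bullet}\hat X,\qquad U^1=F_t(M)\operatorname{vec}(X,G_t\hat X). \tag{15}$$

The proof is in Appendix B.

## V. Optimal Control Strategies

Let $\tilde K_t(m)$ be the block column of $F_t(m)$ that multiplies $x^1$, and define

$$\tilde P_t=P^{11}_t+L_t,\qquad K^0_t=[G_t]_{0\bullet},\qquad K^1_t(m,\tilde z)=F_t(m)\begin{bmatrix}I\\ G_t(m^0,\tilde z)\end{bmatrix}. \tag{16}$$

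With $\hat x=\operatorname{vec}(x^0,\hat x^1)$, the rule (15) reads

$$u^0=K^0_t(m^0,\tilde z)\,\hat x,\qquad u^1=K^1_t(m,\tilde z)\,\hat x+\tilde K_t(m)(x^1-\hat x^1). \tag{17}$$

**Theorem 1** (cf. [5, Theorem 3])**.** *Fix $0\le t\le T$, any $x^0,m^0,\tilde z$, and any $\theta$ with finite second moment. Put $\hat x=\operatorname{vec}(x^0,\mu(\theta))$. The minimum in (7) is attained, and*

$$V_t(x^0,m^0,\theta,\tilde z)=|\hat x|^2_{P_t(m^0,\tilde z)}+\operatorname{tr}\big(\tilde P_t(m^0,\tilde z)\operatorname{cov}(\theta)\big)+e_t, \tag{18}$$

*where $P_t$ and $\tilde P_t$ are PSD. A pair $(u^0,\rho)$ is a minimizer if and only if (17) holds, with $u^1=\rho(x^1,m^1)$, for $\theta\otimes\omega^{\tilde z}$-almost every $(x^1,m^1)$.*

The proof is in Appendix C.

**Theorem 2** (cf. [5, Theorem 4])**.** *An optimal profile for Problem 1 applies (17) at each time $t$ to $(x_t,m_t,\tilde z_t,\hat x^1_t)$. Here $\hat x^1_t=z_t$ if the packet arrives, and $\hat x^1_t=\bar x^1_t$ otherwise, where $\bar x^1_0=\mathbb EX^1_0$ and*

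$$\bar x^1_{t+1}=\sum_{m^1}\omega^{\tilde z_t}(m^1)\Big([A(m)]_{1\bullet}\,\hat x_t+[B(m)]_{1\bullet}\operatorname{vec}\big(u^0_t,K^1_t(m,\tilde z_t)\hat x_t\big)\Big), \tag{19}$$

*with $m=(m^0_t,m^1)$. Under this profile, $\hat x^1_t$ is the conditional expectation of $X^1_t$ given $H^0_t$. The optimal cost is*

$$J^*=\mathbb E|X_0|^2_{\Pi_0}+\operatorname{tr}\big(\Lambda_0\operatorname{cov}(X^1_0)\big)+e_0.$$

The proof is in Appendix D.

**Remark 1.** In the notation of [5], the two terms of $u^1$ in (17) are $\bar q^*_t(m^1)$ and $\tilde q^*_t(x^1,m^1)$. The gain $K_t$ of [5] stacks $K^0_t$ and the matrices $K^1_t$, over all $m^1$ if $\tilde z=\emptyset$ and over $m^1=l$ alone if $\tilde z=l$.

After a successful transmission, $\tilde z=l$ and $\theta$ is a point mass. Theorem 1 then permits $\tilde q^*_t=0$ and $\bar q^*_t(m^1)=0$ for $m^1\ne l$, which is the choice made in [5]. That choice is stated there for all $\theta$, but is proved for point masses, the only beliefs that occur with $\tilde z=l$. For other $\theta$, Theorem 1 shows that the $\tilde K_t$ term must in general be kept.

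**Remark 2.** The recursions of [5] invert a matrix of order $d^0_U+\kappa^1d^1_U$, which requires every local mode to have positive probability. Under that condition, Appendix E shows that they give the same $P_t,\tilde P_t,K_t,\tilde K_t,e_t$ as ours. The theorems do not rely on this comparison. Our recursion allows modes of probability zero, and it needs pseudo-inverses only of orders $d^1_U$ and $d^0_U+d^1_X$.

## VI. Conclusion

We have rederived the value function and the optimal strategies for the two-controller switched system of [5]. Once the common prediction is treated as an action, each stage is solved by minimizing pointwise in the local action, averaging over the local mode, and applying certainty equivalence to the augmented global action. We have not treated the models with several local controllers of [4], [9].

## Appendix A: Proof of Lemma 1

The variable $\Gamma_t$ is a function of $H^0_t$. On $\{\Gamma_t=1\}$, the common information contains $X^1_t$ and $M^1_t$, so both claims hold there.

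Put $W^0_{-1}=X^0_0$. By (1)–(3), $X^0_t-W^0_{t-1}$ is a function of $H^0_{t-1}$, and so is $U^0_{t-1}$ when $t\ge1$. Hence, on $\{\Gamma_t=0\}$, conditioning on $H^0_t$ is the same as conditioning on $(H^0_{t-1},W^0_{t-1},M^0_t,\Gamma_t)$. This remains true if $X^1_t$ is added to both.

The pair $(H^0_{t-1},X^1_t)$ is a function of the primitive variables other than $W^0_{t-1},M^0_t,M^1_t,\Gamma_t$. So this pair and these four variables are mutually independent. On $\{\Gamma_t=0\}$, it follows that $\hat X^1_t=\mathbb E[X^1_t\mid H^0_{t-1}]$, and that $M^1_t$ has conditional distribution $\pi_{M^1}$ given $(H^0_t,X_t)$. ∎

## Appendix B: Proof of Lemma 2

Let $Y$ range over the square-integrable $\mathcal F$-measurable vectors in $\mathbb R^{d^1_X}$, and put $S=\operatorname{vec}(U^0,Y)$. By (8), $\mathbb E|X^1_+-Y|^2_{\Lambda_{t+1}}$ is minimized by $Y=\mathbb E[X^1_+\mid\mathcal F]$. Also, $W_t$ has mean zero and is independent of $(X,M,U,Y)$. The left side of (14) therefore equals

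$$\min_Y\ \mathbb E\,g_t(M,X,S,U^1)+e_t. \tag{20}$$

For every $Y$,

$$\begin{aligned}\mathbb E\,g_t(M,X,S,U^1)&\ge\mathbb E\,f_t(M,X,S)\\ &=\mathbb E\big[|X|^2_{P_t}+|S-G_tX|^2_{N^0_t}\big]\\ &\ge\mathbb E\big[|X|^2_{P_t}+|X^1-\hat X^1|^2_{L_t}\big].\end{aligned} \tag{21}$$

The first line follows from (11). The second follows by conditioning on $(\mathcal F,X)$ and using hypotheses 1 and 2 with (12). The third follows from (8) with $\xi=G_tX$, because $X-\hat X=\operatorname{vec}(0,X^1-\hat X^1)$. This proves (14).

If (15) holds, choose $Y=[G_t]_{1\bullet}\hat X$. Then $S=G_t\hat X$ and $U^1=F_t(M)\operatorname{vec}(X,S)$. Both inequalities in (21) become equalities, and hence so does (14).

Conversely, the left side of (14) is strictly convex in $U\in L^2$, because $R_t$ is positive definite and the other weights are PSD. Suppose an action different from (15) gave equality. Its midpoint with (15) would satisfy the hypotheses and violate (14). ∎

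## Appendix C: Proof of Theorem 1

Since $\tilde P_t=P^{11}_t+L_t$, this matrix is PSD, and (18) says that

$$V_t(x^0,m^0,\theta,\tilde z)=\int\Big(|\operatorname{vec}(x^0,x^1)|^2_{P_t}+|x^1-\mu(\theta)|^2_{L_t}\Big)\theta(dx^1)+e_t. \tag{22}$$

The variables in (7) satisfy the hypotheses of Lemma 2 with $\mathcal F$ trivial, and the right side of (14) is then the right side of (22). It remains to check that the left side of (14) is the objective in (7).

This is immediate for $t=T$. For $t<T$, assume (22) at time $t+1$. By (2), $X^0_+$ is a constant plus $W^0_t$, so $X^0_+$, $X^1_+$ and $(M_{t+1},\Gamma_{t+1})$ are mutually independent. Fix a value of the last pair, with link state $\gamma$. This fixes $P_{t+1}$ and $L_{t+1}$, and the conditional expectation of the term $V_{t+1}$ in (7) is

$$\mathbb E|X_+|^2_{P_{t+1}}+(1-\gamma)\,\mathbb E|X^1_+-\mathbb EX^1_+|^2_{L_{t+1}}+e_{t+1}.$$

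By (13), averaging over $(M_{t+1},\Gamma_{t+1})$ turns $P_{t+1}$ into $\Pi_{t+1}$ and $(1-\gamma)L_{t+1}$ into $\Lambda_{t+1}$. Lemma 2 now gives (22) at time $t$ and identifies the minimizers. ∎

## Appendix D: Proof of Theorem 2

For any admissible profile, put

$$\Phi_t=\mathbb E\big[|X_t|^2_{\Pi_t}+|X^1_t-\bar X^1_t|^2_{\Lambda_t}\big]+e_t.$$

Then $\Phi_{T+1}=0$, and $\Phi_0$ is the number $J^*$ in the theorem. For $t\le T$, the pair $(M_t,\Gamma_t)$ is independent of $(X_t,\bar X^1_t)$. So (6) and (13) give

$$\Phi_t=\mathbb E\big[|X_t|^2_{P_t(M^0_t,\tilde Z_t)}+|X^1_t-\hat X^1_t|^2_{L_t(M^0_t,\tilde Z_t)}\big]+e_t.$$

By (5), Lemma 2 applies with $\mathcal F=\sigma(H^0_t)$. It yields

$$\mathbb E\,c_t(X_t,M_t,U_t)+\Phi_{t+1}\ge\Phi_t.$$

Summing over $t$ gives $J\ge J^*$, with equality if (17) holds at every time with $\hat x=\hat X_t$.

Now take the profile in the theorem. Its estimate $\hat x_t$ is a Borel function of $H^0_t$, and all its updates are linear with coefficients drawn from a finite set. The profile is therefore admissible. It remains to show that $\hat x_t=\hat X_t$. By (6), this follows from $\bar x^1_t=\bar X^1_t$, which holds at $t=0$.

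Assume it holds at $t$. For each value of $M^1_t$, (1) and (17) express $X^1_{t+1}-W^1_t$ as an affine function of $X_t$ with $H^0_t$-measurable coefficients. Conditioning $X^1_{t+1}$ on $(H^0_t,X_t)$ removes the noise and, by (5), averages these functions with weights $\omega^{\tilde Z_t}$. Conditioning the result on $H^0_t$ replaces $X_t$ by $\hat X_t=\hat x_t$. What remains is the right side of (19), so $\bar x^1_{t+1}=\bar X^1_{t+1}$. ∎

## Appendix E: Comparison with the Recursions of [5]

Assume that $\pi_{M^1}(m^1)>0$ for all $m^1$. We first restate the recursions of [5] in terms of quadratic forms. They use $\Pi_t=\mathbb EP_t$ and $\Psi_t=\mathbb E[\Gamma_tP^{11}_t+(1-\Gamma_t)\tilde P_t]$, with the matrices evaluated at $(M^0_t,\tilde Z_t)$ and with zero terminal values.

Fix $(m^0,\tilde z)$, and let $\langle\cdot\rangle$ denote the average over $m^1\sim\omega^{\tilde z}$. For a function $\bar q$ on the support of $\omega^{\tilde z}$, put $u_m=\operatorname{vec}(u^0,\bar q(m^1))$ and $\xi_m=A(m)x+B(m)u_m$. The matrices called $H_t$ and $\tilde H_t$ in [5] represent the forms

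$$\begin{aligned}h(x,u^0,\bar q)&=\big\langle c_t(x,m,u_m)\big\rangle+|\langle\xi_m\rangle|^2_{\Pi_{t+1}}+\big\langle|\xi^1_m-\langle\xi^1_m\rangle|^2_{\Psi_{t+1}}\big\rangle,\\ \tilde h_m(x^1,u^1)&=|x^1|^2_{Q^{11}_t(m)}+|u^1|^2_{R^{11}_t(m)}+|A^{11}(m)x^1+B^{11}(m)u^1|^2_{\Psi_{t+1}}.\end{aligned}$$

There, $K_tx$ and $\tilde K_t(m)x^1$ are the unique minimizing actions of $h$ and $\tilde h_m$. Moreover, $|x|^2_{P_t}=\min h$ and $|x^1|^2_{\tilde P_t}=\langle\min\tilde h_m\rangle$. We show that our matrices obey the same rules. For our matrices, (13) and (16) give $\Psi_{t+1}=\Pi^{11}_{t+1}+\Lambda_{t+1}$.

Since $\xi^0_m$ does not depend on $m^1$, (8) gives

$$h(x,u^0,\bar q)=\min_y\big\langle g_t(m,x,\operatorname{vec}(u^0,y),\bar q(m^1))\big\rangle.$$

By (11) and (12), the minimum of $h$ is therefore $|x|^2_{P_t}$, attained at $u^0=K^0_tx$ and $\bar q(m^1)=K^1_t(m,\tilde z)x$.

Next, $\tilde h_m(x^1,u^1)=g_t(m,\operatorname{vec}(0,x^1),0,u^1)$. By (11), its minimizer is $\tilde K_t(m)x^1$. By (12), its averaged minimum is $|x^1|^2_{P^{11}_t+L_t}=|x^1|^2_{\tilde P_t}$.

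Finally, $W^0_t$ and $W^1_t$ are independent with mean zero, so (13) gives

$$e_t=e_{t+1}+\operatorname{tr}\big(\Pi^{00}_{t+1}\operatorname{cov}(W^0_t)\big)+\operatorname{tr}\big(\Psi_{t+1}\operatorname{cov}(W^1_t)\big),$$

as in [5]. The two constructions thus agree by backward induction. ∎
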